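\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\rL^2}}
\newcommand{\sprod}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\smallskip\textit{#1.}\quad}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Two Optimization Steps at Multilevel Monte Carlo Cost]
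{Linear-Quadratic Optimal Control Under Uncertainty\\
in Two Optimization Steps at Multilevel Monte Carlo Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multilevel stochastic gradient descent method of Baumgarten and
Schneiderhan solves strongly convex linear-quadratic control problems for
random partial differential equations to accuracy $\epsilon$ at the cost of a
multilevel Monte Carlo (MLMC) estimate. It takes $\cO(\log\epsilon^{-1})$
optimization steps, a step being a batch of state-adjoint solves that can run in
parallel. We show that two steps are enough, at the same order of cost, if the
first step may solve for many controls at once. This holds for every closed
convex admissible set, on nested Galerkin spaces, under the usual MLMC rates
assumed for all controls. If each step is limited to one control, as in gradient
descent, the same cost is attained with superlinear convergence, in
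$(d/\alpha+o(1))\log\epsilon^{-1}/\log\log\epsilon^{-1}$ steps. Here $d$ is the
spatial dimension and $\alpha$ is the order of the bias. Both counts are optimal
in the worst case over the abstract problem class given by the assumptions: the
first for an explicit range of rates, and the second among methods whose only
randomness is the sampled input data. We also give a regularity condition on the
optimal control under which a single step suffices.
\end{abstract}

\maketitle

\section{Introduction}

When a system modeled by a partial differential equation (PDE) has uncertain
coefficients, a control has to perform well on average over their realizations.
Each gradient of the resulting objective is an expectation, and estimating it
takes a large batch of state and adjoint solves. The samples of one batch can be
spread over many processors, but the next batch has to wait for the updated
control. A method should therefore be judged both by its total cost and by the
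number of batches, or optimization steps, that it runs one after another.

The total cost is well understood. Multilevel Monte Carlo (MLMC)
estimation~\cite{cliffe,giles} was combined with gradient and Hessian based
optimization in~\cite{vanbarel} and with stochastic approximation
in~\cite{martin}. Multilevel quadrature for the control itself is studied
in~\cite{nobile}, and general biased oracles are treated in~\cite{hu,paing}. Our
starting point is the multilevel stochastic gradient descent (MLSGD) method of
Baumgarten and Schneiderhan~\cite{bs} for linear-quadratic problems. Let
$\alpha$, $\beta$ and $\gamma$ be the rates of the bias, the level variance and
the cost per sample. By~\cite[Theorem~5.2]{bs}, the root mean square error of
the control after $K$ steps is $\cO(\rho^K)$ for some $\rho<1$, and accuracy
$\epsilon$ is reached at a cost of order
\begin{equation}\label{eq:C}
\cC(\epsilon)\coloneqq
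\begin{cases}
\epsilon^{-2} & \beta>\gamma,\\
\epsilon^{-2}(1+|\log\epsilon|)^2 & \beta=\gamma,\\
\epsilon^{-2-(\gamma-\beta)/\alpha} & \beta<\gamma.
\end{cases}
\end{equation}

Less is known about the number of steps. The proof in~\cite{bs} gives
$K=\cO(\kappa^2\log\epsilon^{-1})$ for condition number $\kappa$, and the
extension to the entropic risk in~\cite{bgsv} also converges linearly.
Subsampled Newton methods converge superlinearly if their samples grow fast
enough~\cite{bollapragada}. The global phase of the stochastic semismooth Newton
method in~\cite{dghs} matches the sample count of stochastic gradient descent
within $\cO(\log\epsilon^{-1})$ iterations. We know of no earlier work that
determines how few steps are compatible with the cost~\eqref{eq:C}, in which
discretization and Hessian information have to be paid for.

This paper answers that question. We keep the linear-quadratic problem
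of~\cite{bs} and assume its MLMC rates for all controls, on nested Galerkin
spaces (Assumption~\ref{ass:mlmc}). The order of the cost stays~\eqref{eq:C}.
The improvement lies in the convergence with respect to the steps.

\head{Two steps at MLMC cost}
A multilevel stochastic Newton method reaches accuracy $\epsilon$ in $K=2$ steps
at cost $\cO(\cC(\epsilon))$, in all three regimes and for every closed convex
admissible set (Theorem~\ref{thm:two}). Its first step solves the PDEs for many
controls at once. The updates contain an inner iteration, which solves no PDEs
and whose arithmetic stays within the same bound under
Assumption~\ref{ass:arith}. All batches are fixed from a priori bounds, whereas
those of~\cite[Theorem~5.2]{bs} depend on the unknown current error.

\head{Superlinear convergence with one control per step}
If every step has the same form as in MLSGD, that is, one multilevel batch at one
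control, we obtain the error $K^{-(\alpha/d-o(1))K}$ in place of $\rho^K$, again
at cost $\cO(\cC(\epsilon))$ (Theorem~\ref{thm:super}).

\head{One step under regularity}
If the optimal control can be approximated with an order $s$ above an explicit
threshold, a single step attains~\eqref{eq:C} (Theorem~\ref{thm:one}). Every
$s>d/2$ is sufficient. This covers the log-normal example of~\cite{bs}, with
whichever rates it satisfies Assumption~\ref{ass:mlmc}
(Corollary~\ref{cor:example}).

\head{Matching lower bounds}
Below the threshold we find the exact cost exponent of one-step methods. In
particular, two steps are necessary for the cost~\eqref{eq:C} if
$\min\{\beta,2\alpha\}<\gamma+d$ and no regularity is assumed
(Theorem~\ref{thm:lower-one} and Corollary~\ref{cor:exact}). The constant
$\alpha/d$ in the superlinear rate is optimal among methods without internal
randomness (Theorem~\ref{thm:lower-super}). These are worst-case bounds over the
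abstract class given by the assumptions. The hard instances are not diffusion
equations.

\smallskip
Several ingredients are classical. Correcting a crude solution by one Newton step
goes back to Le Cam's one-step estimator~\cite{lecam} and also underlies two-grid
methods~\cite{xu}. Coarse approximations of a compact operator are used for
elliptic control in~\cite{hackbusch} and for integral equations
in~\cite{fhp,heinrich}. MLMC Hessian-vector products appear in~\cite{vanbarel},
and superlinear convergence due to compactness is known for conjugate
gradients~\cite{winther}. We treat constraints through the normal
map~\cite{robinson} and variational discretization~\cite{hinze}. The one-step
method distributes its samples in the spirit of multi-index Monte
Carlo~\cite{hajiali}. The lower bounds use Nemirovsky's resisting
oracle~\cite{nemirovsky} and the conditioning of Haar matrices as in~\cite{rsf}.

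\section{Assumptions and Notations}

Let $\cD\subset\RR^d$ be a bounded domain and let $W$ be a separable Hilbert
space of functions on $\cD$, typically $\rL^2(\cD)$, with inner product
$\sprod{\cdot,\cdot}$ and norm $\norm{\cdot}$. For a random element $X$ of $W$ we
write $\rms{X}\coloneqq(\EE\norm{X}^2)^{1/2}$. Random operators are assumed to
be strongly measurable, and $x_+\coloneqq\max\{x,0\}$.

\subsection{Optimization Problem}

Let $Z\subset W$ be non-empty, closed and convex, with metric projection $\pi_Z$.
The box constraints of~\cite{bs} are a special case. Let
$S(\omega)\in\mathcal L(W)$ be the solution operator of a linear PDE with random
data.

\begin{problem}[Optimal Control under Uncertainty]\label{prob:ocp}
For a target $\bd\in W$ and $\lambda>0$, find the minimizer $z^*\in Z$ of
\[
J(z)\coloneqq\tfrac12\,\EE\norm{Sz-\bd}^2+\tfrac\lambda2\norm{z}^2 .
\]
\end{problem}

The adjoint is $q(\omega,z)\coloneqq S(\omega)^*(\bd-S(\omega)z)$. As
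in~\cite{bs}, state and adjoint are square integrable for each $z$. The mean
adjoint is affine,
\[
\bar q(z)\coloneqq\EE[q(z)]=\bar q(0)-Hz,\qquad Hz\coloneqq\EE[S^*Sz],
\]
where $H$ is bounded, self-adjoint and positive semidefinite. Since
$\nabla J(z)=\lambda z-\bar q(z)$, the minimizer is characterized by
\begin{equation}\label{eq:opt}
z^*=\pi_Z w^*\quad\text{with}\quad w^*\coloneqq\lambda^{-1}\bar q(z^*).
\end{equation}
The methods are given a priori bounds
\begin{equation}\label{eq:bounds}
\kappa\ge 1+\norm{H}/\lambda\qquad\text{and}\qquad
R\ge\max\{1,\norm{z^*},\norm{w^*}\}.
\end{equation}

\subsection{Approximation}

Let $\{0\}=V_{-1}\subseteq V_0\subseteq V_1\subseteq\dots\subseteq W$ be
finite-dimensional spaces with orthogonal projections $P_\ell$. We fix a
hierarchical basis $\phi_1,\phi_2,\dots$, whose first $\dim V_\ell$ elements span
$V_\ell$. The discrete solution operators satisfy
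$S_\ell(\omega)=P_\ell S_\ell(\omega)P_\ell$, as they do for a conforming
Galerkin method. With $q_{-1}\coloneqq0$, put
\[
q_\ell(\omega,z)\coloneqq S_\ell(\omega)^*(\bd-S_\ell(\omega)z),\qquad
\Delta_\ell\coloneqq q_\ell-q_{\ell-1}.
\]

\begin{assumption}\label{ass:mlmc}
There are $c_0,\alpha,\beta>0$ and $\gamma\ge d$ with
$2\alpha\ge\min\{\beta,\gamma\}$, such that for all $\ell\ge0$ and $z\in W$
\begin{align}
\norm{\EE[q_\ell(z)]-\bar q(z)}&\le c_0(1+\norm z)\,2^{-\alpha\ell},
\label{eq:bias}\\
\rms{\Delta_\ell(z)-\EE[\Delta_\ell(z)]}&\le c_0(1+\norm z)\,2^{-\beta\ell/2}.
\label{eq:var}
\end{align}
Further, $\dim V_\ell\le c_02^{d\ell}$, and one state-adjoint pair on level $\ell$
is charged $2^{\gamma\ell}$ units of cost.
\end{assumption}

\begin{remark}
\begin{enumerate}
\item These are the rates of~\cite[Assumption~2.3]{bs}. There they are stated
along the iterates, with constants that depend on the right-hand side. We require
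them for all $z\in W$, which is the form in which finite element estimates
provide them~\cite{tsgu}. The additional hypothesis of~\cite{bs} on the control
error is not needed.
\item The condition $2\alpha\ge\min\{\beta,\gamma\}$ belongs to the MLMC
theorem~\cite{cliffe} on which~\cite{bs} relies. The condition $\gamma\ge d$
reflects that a solver has to write its output.
\item In~\cite{bs}, $\lambda=0$ is admitted if $J$ is strongly convex. By
\eqref{eq:bias}, $H$ is compact, so this does not occur on a box in $\rL^2(\cD)$
that contains more than one point.
\end{enumerate}
\end{remark}

Unless stated otherwise, constants hidden in $\lesssim$ and $\asymp$ depend only
on $\alpha,\beta,\gamma,d,c_0,\lambda,\kappa$ and $R$. We set
\[
p\coloneqq2+(\gamma-\beta)_+/\alpha,\qquad
\gamma_*\coloneqq\gamma+(2\alpha-\beta)_+ ,
\]
so that $p$ is the exponent in~\eqref{eq:C}. Then
\begin{equation}\label{eq:exp}
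d\le\gamma\le\gamma_*\le\alpha p,\qquad
\cC(x\tau)\le x^{-p}\,\cC(\tau)\quad\text{for }1\le x\le1/\tau .
\end{equation}
Indeed, $\gamma_*=2\alpha+\gamma-\beta\le\alpha p$ if $\beta\le2\alpha$.
Otherwise $2\alpha\ge\min\{\beta,\gamma\}$ forces $\gamma_*=\gamma\le2\alpha$.

\subsection{Steps and Cost}

Let $\omega_1,\omega_2,\dots$ be independent samples of the input data. An
\emph{evaluation} $(\ell,m,z)$ returns the state $S_\ell(\omega_m)z$ and the
adjoint $q_\ell(\omega_m,z)$. The control $z\in W$ need not be admissible, and a
sample may be used repeatedly. A method knows $Z$, $\bd$, the spaces $V_\ell$ and
the constants above. It learns about the operators and the samples only through
evaluations.

An \emph{optimization step} is a finite batch of evaluations, all of which are
chosen before any of their results is known. It is a \emph{single-control step}
if all of them use the same $z$, as in MLSGD. A $K$-step method takes at most $K$
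steps and returns a measurable function $\hat z$ of the results. Its \emph{error}
is $\rms{\hat z-z^*}$. A \emph{randomized} method may also use random numbers that
are independent of the samples. The methods constructed below do not.

As in~\cite{bs}, the \emph{cost} is the sum of the charges for all evaluations.
To show that no work is hidden in the updates, we also count their arithmetic.
The next assumption is used for this purpose only, and the bounds on arithmetic
depend on its constant.

\begin{assumption}\label{ass:arith}
For $v,v'\in V_\ell$, a linear combination of $v$ and $v'$ and the vectors
$P_{\ell-1}v$ and $P_\ell\pi_Zv$ can be computed with $\cO(2^{\gamma\ell})$
operations.
\end{assumption}

Controls are stored in the form $\pi_Zw$ with $w\in V_\ell$, as in~\cite{hinze}.
For linear elements and constant bounds, $P_\ell\pi_Zw$ amounts to one
element-wise integration and one solve with the mass matrix.

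\subsection{Example PDE}\label{sec:example}

The model problem of~\cite{bs} has $\cD=(0,1)^2$ and $W=\rL^2(\cD)$. The state
$u=S(\omega)z\in\rH^1_0(\cD)$ solves
\[
-\operatorname{div}\big(\exp(y(\omega,\cdot))\nabla u\big)=z,
\]
where $y$ is a centered Gaussian field with Mat\'ern covariance. We allow any
smoothness $\nu>0$. The set $Z$ is a box with constant bounds
$z^{\mathrm{low}}<0<z^{\mathrm{up}}$, and the $V_\ell\subset\rH_0^1(\cD)$ are
lowest-order Lagrange spaces on uniformly refined meshes.

\section{Multilevel Monte Carlo}

We need the MLMC estimator for a hierarchy that starts on an arbitrary level
$j\ge0$. For $0<\tau\le2^{-\alpha j}$ define
\begin{gather*}
L(\tau)\coloneqq\lceil\alpha^{-1}\log_2\tau^{-1}\rceil,\qquad
\Sigma_j(\tau)\coloneqq\sum_{\ell=j}^{L(\tau)}2^{(\gamma-\beta)\ell/2},\\
M_\ell\coloneqq\big\lceil\tau^{-2}\,2^{-(\beta+\gamma)\ell/2}\,
\Sigma_j(\tau)\big\rceil .
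\end{gather*}
With independent samples $\omega_{\ell,m}$, let
\begin{equation}\label{eq:est}
E_{j,\tau}(z)\coloneqq\sum_{\ell=j}^{L(\tau)}\frac1{M_\ell}
\sum_{m=1}^{M_\ell}\Delta_\ell(\omega_{\ell,m},z),\qquad
H_{j,\tau}v\coloneqq E_{j,\tau}(0)-E_{j,\tau}(v).
\end{equation}
The same samples are used for all arguments, so $H_{j,\tau}$ is a random linear
operator. We drop the index $j$ if it is zero. For $\tau'\in(0,1]$, we denote by
$E_\tau^{[\tau']}(z)$ the part of $E_\tau(z)$ with $\ell\le L(\tau')$.

\begin{lemma}\label{lem:mlmc}
Under Assumption~\ref{ass:mlmc}, for $z\in W$ and $v\perp V_{j-1}$,
\begin{align}
\rms{E_\tau(z)-\bar q(z)}&\le\sqrt2\,c_0\tau(1+\norm z),\label{eq:e-err}\\
\rms{E_\tau(z)-E_\tau^{[\tau']}(z)}&\le3c_0\tau'(1+\norm z),\label{eq:tail}\\
\rms{(H_{j,\tau}-H)v}&\le\sqrt2\,c_0\tau\norm v,\label{eq:h-err}\\
\norm{Hv}&\le c_02^{-\alpha(j-1)}\norm v\qquad(j\ge1).\label{eq:smooth}
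\end{align}
The cost of $E_{j,\tau}(z)$ is $\lesssim2^{\gamma_*j}\,\cC(2^{\alpha j}\tau)$.
\end{lemma}

\begin{proof}
By construction, $2^{-\alpha L(\tau)}\le\tau$ and
$\sum_\ell2^{-\beta\ell}/M_\ell\le\tau^2$. The bias-variance decomposition
gives~\eqref{eq:e-err}. The difference in~\eqref{eq:tail} vanishes if
$\tau'\le\tau$. Otherwise its mean has norm at most $2c_0\tau'(1+\norm z)$ and its
standard deviation is at most $c_0\tau'(1+\norm z)$.

Insert $z=xv$ in~\eqref{eq:bias} and~\eqref{eq:var}, divide by $x$ and let
$x\to\infty$. This shows that the linear parts of $q_\ell$ and $\Delta_\ell$ obey
the same bounds with $\norm v$ in place of $1+\norm z$. For $v\perp V_{j-1}$ we
have $q_{j-1}(v)=q_{j-1}(0)$, which gives~\eqref{eq:smooth}. It also shows that
the mean of $H_{j,\tau}v$ telescopes to
$\EE[q_{L(\tau)}(0)-q_{L(\tau)}(v)]$. Hence~\eqref{eq:h-err} follows
like~\eqref{eq:e-err}.

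Finally, put $\hat\tau=2^{\alpha j}\tau$. Then $L(\tau)=j+L(\hat\tau)$ and
$\Sigma_j(\tau)=2^{(\gamma-\beta)j/2}\Sigma_0(\hat\tau)$, so
\[
\sum_\ell M_\ell2^{\gamma\ell}
\lesssim\tau^{-2}\Sigma_j(\tau)^2+2^{\gamma L(\tau)}
\lesssim2^{\gamma_*j}\big(\hat\tau^{-2}\Sigma_0(\hat\tau)^2
+\hat\tau^{-\gamma/\alpha}\big).
\]
Summing $\Sigma_0$ in the three regimes and using~\eqref{eq:exp} bounds the last
bracket by a multiple of $\cC(\hat\tau)$.
\end{proof}

Since $H_\tau=H_\tau P_{L(\tau)}$, this operator is a square matrix with the
columns $H_\tau\phi_i$, $i\le\dim V_{L(\tau)}$. One batch, which does not depend on
any iterate, assembles it at cost
\begin{equation}\label{eq:h-cost}
\lesssim\tau^{-d/\alpha}\,\cC(\tau)\le\cC(\tau^2),
\end{equation}
where we used $d\le\alpha p$. Thus a whole Hessian with tolerance
$\sqrt\epsilon$ costs no more than one gradient with tolerance $\epsilon$.
Applying the matrix to an element of $V_{L(\tau)}$ takes
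$\lesssim\tau^{-2d/\alpha}\le\tau^{-d/\alpha}\cC(\tau)$ operations.

\section{Multilevel Stochastic Newton Method}

The bound~\eqref{eq:h-cost} suggests two Newton steps, each of which gains a
factor $\sqrt\epsilon$. There are two obstacles. First,~\eqref{eq:h-err} holds for
each fixed direction and not in the operator norm. The matrix $\lambda+H_\tau$ may
be indefinite, and~\eqref{eq:h-err} cannot be applied to a direction computed from
$H_\tau$ itself. Second, if $\gamma=\alpha p$, the budget covers only a bounded
number of operations on the finest level. We avoid both by solving the Newton
subproblem with a contraction that uses a fresh Hessian estimate in each iteration
and refines its level as it converges.

\subsection{Algorithm}

We fix the constants
\[
t\coloneqq\frac1{4\kappa},\qquad\rho\coloneqq1-\frac t8,\qquad
\eta\coloneqq\min\Big\{1,\frac{\lambda}{60\,c_0\sqrt\kappa}\Big\}.
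\]

\head{The NewtonStep function}
Its arguments are an approximation $\bar w$ of $w^*$, the accuracy $a$ of
$\bar w$, a gradient tolerance $\tau$ and a number $n$ of inner iterations. It
computes one gradient estimate and $n$ Hessian estimates, each from its own new
samples. All of these evaluations form one optimization step. The loop that
follows uses only stored vectors and matrices.

\head{The MLSN function}
The driver calls \texttt{NewtonStep} twice. The first call reaches an error of
order $\sqrt\epsilon$, and the second reaches $\epsilon$.

\begin{algorithm}[ht]
\caption{Multilevel Stochastic Newton (MLSN)}\label{alg:mlsn}
\begin{align*}
&\texttt{function MLSN}(\epsilon)\colon\\
&\quad\begin{cases}
n\leftarrow\min\{i\ge0\colon12\sqrt\kappa R\rho^{2i}\le\epsilon\},
\qquad\delta\leftarrow\rho^n\\
w^{(1)}\leftarrow\texttt{NewtonStep}(0,\,1,\,\eta\delta,\,n)\\
w^{(2)}\leftarrow\texttt{NewtonStep}(w^{(1)},\,3\delta,\,
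\lambda\epsilon/(9c_0R),\,n)\\
\texttt{return }\pi_Zw^{(2)}
\end{cases}\\[2mm]
&\texttt{function NewtonStep}(\bar w,a,\tau,n)\colon\\
&\quad\begin{cases}
\bar z\leftarrow\pi_Z\bar w,\qquad w_0\leftarrow\bar w\\
\text{in one batch, compute }E_\tau(\bar z)\text{ and }
H^{(i)}\leftarrow H_{\eta\rho^i}\text{ for }0\le i<n\\
\texttt{for }i=0,\dots,n-1\colon\\
\quad w_{i+1}\leftarrow(1-t)w_i+\frac t\lambda
\big(E_\tau^{[\eta a\rho^i]}(\bar z)-H^{(i)}(\pi_Zw_i-\bar z)\big)\\
\texttt{return }w_n
\end{cases}
\end{align*}
\end{algorithm}

\subsection{Analysis}

We first study the inner iteration with exact data, then one Newton step, and then
the whole method. Put $B\coloneqq H/\lambda$, $G\coloneqq(I+B)^{-1}$ and
$|w|^2\coloneqq\sprod{Gw,w}$. By~\eqref{eq:bounds},
\[
|w|\le\norm w\le\sqrt\kappa\,|w|.
\]
We write $|X|_{\rL^2}\coloneqq(\EE|X|^2)^{1/2}$. For $\xi\in W$ define
\[
T_\xi w\coloneqq(1-t)w+\tfrac t\lambda\big(\bar q(\pi_Zw)+\xi\big).
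\]

\begin{lemma}\label{lem:contr}
The map $T_\xi$ is a contraction in $|\cdot|$ with factor $1-t/4$. Its fixed point
$w^\xi$ is a Lipschitz function of $\xi$ and satisfies
\begin{equation}\label{eq:stab}
|w^\xi-w^*|\le4\norm\xi/\lambda,\qquad
\norm{\pi_Zw^\xi-z^*}\le\norm\xi/\lambda .
\end{equation}
Moreover, for arbitrary random elements $w,\xi,r$ and $A>0$,
\begin{equation}\label{eq:pert}
|w-w^\xi|_{\rL^2}\le A,\quad\rms r\le\tfrac{\lambda A}8
\quad\Longrightarrow\quad
\big|T_\xi w+\tfrac t\lambda r-w^\xi\big|_{\rL^2}\le\rho A .
\end{equation}
\end{lemma}

\begin{proof}
Let $e=w-w'$ and $u=\pi_Zw-\pi_Zw'$. Then $\sprod{u,e}\ge\norm u^2$ and
$T_\xi w-T_\xi w'=e-t(e+Bu)$. From $GB=I-G$ and $|u|\le\norm u$ we get
\[
\sprod{G(e+Bu),e}=|e|^2+\sprod{u,e}-\sprod{Gu,e}
\ge\tfrac12\big(|e|^2+\norm u^2\big).
\]
Since $BGB\le B\le\kappa I$, we also have
$|e+Bu|^2\le2\kappa(|e|^2+\norm u^2)$. Therefore
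\[
|T_\xi w-T_\xi w'|^2\le|e|^2-(t-2\kappa t^2)\big(|e|^2+\norm u^2\big)
\le(1-\tfrac t2)|e|^2\le(1-\tfrac t4)^2|e|^2 .
\]
For two fixed points this gives
$|w^\xi-w^{\xi'}|\le(1-\frac t4)|w^\xi-w^{\xi'}|+\frac t\lambda\norm{\xi-\xi'}$.
By~\eqref{eq:opt}, $w^*$ is the fixed point of $T_0$. The Lipschitz property and
the first bound in~\eqref{eq:stab} follow. For $w=w^\xi$ and $w'=w^*$ we have
$e+Bu=\xi/\lambda$, and testing with $u$ gives the second bound. The triangle
inequality yields~\eqref{eq:pert}, because $1-t/4+t/8=\rho$.
\end{proof}

For $a\in(0,1]$, we call a random element $\bar w$ \emph{$a$-accurate} if
\[
\bar w\in V_{L(\eta a/3)}\qquad\text{and}\qquad|\bar w-w^*|_{\rL^2}\le Ra .
\]
In particular, $\bar w=0$ is $1$-accurate.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass:mlmc} hold. Let $\bar w$ be $a$-accurate and independent
of the new samples, let $0<\tau\le\eta a$ and let $\delta\coloneqq\rho^n\le1/3$.
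Then the output $w_n$ of $\mathtt{NewtonStep}(\bar w,a,\tau,n)$ satisfies
\begin{equation}\label{eq:step}
\rms{\pi_Zw_n-z^*}\le2\sqrt\kappa Ra\delta
+\sqrt2\,c_0(2+\sqrt\kappa a)R\,\tau/\lambda .
\end{equation}
If $\tau=\eta a\delta$, then $w_n$ is $3a\delta$-accurate. The cost is
$\lesssim\cC(\tau)+\delta^{-d/\alpha}\cC(\delta)$. Under
Assumption~\ref{ass:arith}, the arithmetic obeys the same bound with the
additional term $(a\delta)^{-\gamma/\alpha}$.
\end{lemma}

\begin{proof}
We treat the error first and the cost second.

\head{(i)}
Since $\pi_Z$ is non-expansive,
$1+\rms{\bar z}\le(2+\sqrt\kappa a)R\le3\sqrt\kappa R$. Let
$\xi\coloneqq E_\tau(\bar z)-\bar q(\bar z)$. Conditioning on $\bar w$
in~\eqref{eq:e-err} gives
\begin{equation}\label{eq:xi}
\rms\xi\le\sqrt2\,c_0(2+\sqrt\kappa a)R\,\tau .
\end{equation}
By~\eqref{eq:stab} and the choice of $\eta$,
\begin{equation}\label{eq:shift}
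|w^\xi-w^*|_{\rL^2}\le12\sqrt2\,c_0\sqrt\kappa R\,\tau/\lambda
\le R\tau/\eta\le Ra .
\end{equation}
We show by induction that
\begin{equation}\label{eq:ind}
|w_i-w^\xi|_{\rL^2}\le2Ra\rho^i,\qquad0\le i\le n .
\end{equation}
The case $i=0$ follows from~\eqref{eq:shift}. As $\bar q$ is affine,
$\bar q(\pi_Zw_i)+\xi=E_\tau(\bar z)-H(\pi_Zw_i-\bar z)$. Hence
$w_{i+1}=T_\xi w_i+\frac t\lambda r_i$ with
\[
r_i=\big(E_\tau^{[\eta a\rho^i]}(\bar z)-E_\tau(\bar z)\big)
-(H^{(i)}-H)(\pi_Zw_i-\bar z).
\]
The bounds~\eqref{eq:ind} for $0$ and $i$ give
$\rms{\pi_Zw_i-\bar z}\le4\sqrt\kappa Ra$. This vector is a function of $\bar w$,
the samples of $E_\tau$ and $H^{(0)},\dots,H^{(i-1)}$, so it is independent of
$H^{(i)}$. We may thus apply~\eqref{eq:tail} and~\eqref{eq:h-err} conditionally
and obtain
\[
\rms{r_i}\le(9+4\sqrt2)\,c_0\sqrt\kappa R\,\eta a\rho^i
\le\tfrac\lambda8\cdot2Ra\rho^i .
\]
Now~\eqref{eq:pert} proves~\eqref{eq:ind} for $i+1$.

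Combining~\eqref{eq:ind} for $i=n$ with~\eqref{eq:stab} and~\eqref{eq:xi}
gives~\eqref{eq:step}. For $\tau=\eta a\delta$, combining it
with~\eqref{eq:shift} gives $|w_n-w^*|_{\rL^2}\le3Ra\delta$. Because $a\le1$ and
$\delta\le1/3$, all terms of the iteration lie in $V_{L(\eta a\delta)}$. So $w_n$
is $3a\delta$-accurate.

\head{(ii)}
The gradient estimate costs $\lesssim\cC(\tau)$. By~\eqref{eq:h-cost}
and~\eqref{eq:exp}, the costs of the $H^{(i)}$ are dominated by a geometric series
with sum $\lesssim\delta^{-d/\alpha}\cC(\delta)$. The same bounds cover the
restriction of the controls, the formation of the averages and the
matrix-vector products. The remaining work in iteration $i$ consists of linear
combinations and of the projections of $\pi_Zw_i$ and $\bar z$ onto
$V_{L(\eta\rho^i)}$. It involves a bounded number of the operations in
Assumption~\ref{ass:arith} on each level $\ell\le L(\eta a\rho^i/3)$, and so it is
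$\lesssim(a\rho^i)^{-\gamma/\alpha}$. The sum over $i$ is
$\lesssim(a\delta)^{-\gamma/\alpha}$.
\end{proof}

\begin{theorem}[Two-Step Convergence and $\epsilon$-Cost of MLSN]\label{thm:two}
Consider Problem~\ref{prob:ocp} under Assumption~\ref{ass:mlmc}. For all
sufficiently small $\epsilon>0$, Algorithm~\ref{alg:mlsn} is a two-step method
whose output $\hat z\in Z$ satisfies
\[
\rms{\hat z-z^*}<\epsilon\qquad\text{at cost}\quad\lesssim\cC(\epsilon).
\]
Apart from one gradient estimate with tolerance $\lambda\epsilon/(9c_0R)$, the cost
is $\lesssim\epsilon^{(p-d/\alpha)/2}\,\cC(\epsilon)$. Under
Assumption~\ref{ass:arith}, the arithmetic is $\lesssim\cC(\epsilon)$ as well.
\end{theorem}

\begin{proof}
Let $\tau=\lambda\epsilon/(9c_0R)$. The choice of $n$ gives
$\delta\asymp\sqrt\epsilon$, so $3\sqrt\kappa\,\delta\le1$ and $\tau\le3\eta\delta$
for small $\epsilon$. By Lemma~\ref{lem:step}, $w^{(1)}$ is $3\delta$-accurate. A
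second application with $a=3\delta$ yields
\[
\rms{\hat z-z^*}\le6\sqrt\kappa R\delta^2+3\sqrt2\,c_0R\tau/\lambda
\le\tfrac12\epsilon+\tfrac{\sqrt2}3\epsilon<\epsilon .
\]
The second gradient estimate costs $\lesssim\cC(\epsilon)$. All other evaluations
cost
\[
\lesssim\delta^{-d/\alpha}\cC(\delta)
\lesssim\epsilon^{(p-d/\alpha)/2}\,\cC(\epsilon),
\]
and the exponent is non-negative by~\eqref{eq:exp}. The additional arithmetic is
$\lesssim\delta^{-2\gamma/\alpha}\lesssim\epsilon^{-p}$, again by~\eqref{eq:exp}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The Hessian estimates do not depend on the iterates, so all of them can be
computed in the first step. The second step is then an ordinary MLSGD batch. If
$d<\alpha p$, the first step costs only $o(\cC(\epsilon))$.
\item Together, the matrices have
$\lesssim\delta^{-2d/\alpha}\asymp\epsilon^{-d/\alpha}$ entries. This is the order
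of one vector on the finest level of a uniformly refined mesh.
\item Each update runs $\cO(\kappa\log\epsilon^{-1})$ inner iterations in sequence.
The theorem reduces the number of sequential batches of PDE solves, and not the
depth of the linear algebra. The hidden constants and the admissible range of
$\epsilon$ deteriorate as $\lambda\to0$.
\end{enumerate}
\end{remark}

With cheaper Hessians, Lemma~\ref{lem:step} also improves the linear rate
of~\cite{bs} when the steps keep the form they have in MLSGD.

\begin{theorem}[Superlinear Convergence]\label{thm:super}
Consider Problem~\ref{prob:ocp} under Assumption~\ref{ass:mlmc}. As
$\epsilon\to0$, there is a method with error at most $\epsilon$ and cost
$\lesssim\cC(\epsilon)$ that takes
\[
K\le\Big(\frac d\alpha+o(1)\Big)\frac{\log\epsilon^{-1}}{\log\log\epsilon^{-1}}
\]
single-control steps. In terms of $K$, the error is at most
$K^{-(\alpha/d-o(1))K}$. Under Assumption~\ref{ass:arith}, the arithmetic is
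$\lesssim\cC(\epsilon)$.
\end{theorem}

\begin{proof}
Put $\Lambda=\log\epsilon^{-1}$ and $\epsilon'=\epsilon/(\sqrt\kappa R)$. Let $n$ be
minimal with $\delta\coloneqq\rho^n\le(\Lambda/\log^2\Lambda)^{-\alpha/d}$. For small
$\epsilon$ we have $\delta\le1/6$. Start from $w^{(0)}=0$ and $a_0=1$. While
$a_k>\epsilon'$, set
\begin{gather*}
n_k=\min\big\{n,\ \min\{i\colon3a_k\rho^i\le\epsilon'\}\big\},\qquad
a_{k+1}=3a_k\rho^{n_k},\\
w^{(k+1)}=\texttt{NewtonStep}(w^{(k)},a_k,\eta a_k\rho^{n_k},n_k).
\end{gather*}
Here $\rho^{n_k}\le1/3$, so each $w^{(k)}$ is $a_k$-accurate by
Lemma~\ref{lem:step}. If $N$ is the number of calls, then $n_k=n$ for $k<N-1$ and
$\rho\epsilon'<a_N\le\epsilon'$. Hence $\pi_Zw^{(N)}$ has error at most $\epsilon$,
and
\[
N\le1+\frac{\log(1/\epsilon')}{\log(1/(3\delta))}
=\Big(\frac d\alpha+o(1)\Big)\frac\Lambda{\log\Lambda}.
\]
All parameters are deterministic, and the Hessian estimates of all calls use only
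the controls $0$ and $\phi_i$ with $i\le\dim V_{L(\eta\delta)}$. We carry out these
evaluations first, in one step per control. This takes
$\lesssim\delta^{-d/\alpha}\lesssim\Lambda/\log^2\Lambda$ steps. Each call then needs
one further single-control step, which proves the bound on $K$.

The Hessian estimates cost $\lesssim N\delta^{-d/\alpha}\cC(\delta)$, which is
bounded by a power of $\Lambda$. The remaining cost and arithmetic are
$\lesssim\sum_{k=1}^N\cC(a_k)$. This sum is $\lesssim\cC(\epsilon)$
by~\eqref{eq:exp}, because $a_N\asymp\epsilon$ and the $a_k$ decrease, by a factor
of at least two in all calls but the last.
\end{proof}

\section{Optimization in a Single Step}

In a single step, $Hz^*$ has to be estimated before anything is known about $z^*$.
This is affordable if the fine-scale components of $z^*$ are small. With
$Q_j\coloneqq P_j-P_{j-1}$, suppose that for some known $s\ge0$
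\begin{equation}\label{eq:reg}
\norm{Q_jz^*}\le R\,2^{-sj}\qquad\text{for all }j\ge0 .
\end{equation}
For $s=0$ this is implied by~\eqref{eq:bounds}. The relevant exponent is
\[
p_s\coloneqq\frac{d+\gamma_*}{\alpha+s}.
\]

\subsection{Algorithm}

Fix $\sigma\in(-\alpha,s)$. We estimate the Hessian scale by scale, with a
tolerance that depends on the scale:
\begin{equation}\label{eq:sparse}
\widetilde H_\delta\coloneqq\sum_{j\ge0\colon2^{(\alpha+\sigma)j}\delta\le1}
H_{j,\,2^{\sigma j}\delta}\,Q_j,\qquad0<\delta\le1 .
\end{equation}
The $j$-th term is tabulated by applying $H_{j,2^{\sigma j}\delta}$ to the basis of
$V_j$. Let $\delta_i=\tilde\eta\rho^i$, where $\tilde\eta\in(0,1]$ is chosen
in~\eqref{eq:eta} below, and let $n$ be minimal with
$\sqrt\kappa R\rho^n\le\epsilon$. The method computes independent estimates
$E_{\delta_i}(0)$ and $\widetilde H_{\delta_i}$ for $0\le i<n$ in one batch. It then
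iterates
\begin{equation}\label{eq:one}
w_0=0,\qquad w_{i+1}=(1-t)w_i+\tfrac t\lambda
\big(E_{\delta_i}(0)-\widetilde H_{\delta_i}\pi_Zw_i\big)
\end{equation}
and returns $\pi_Zw_n$.

\subsection{Analysis}

In this subsection the hidden constants may also depend on $s$ and $p'$.

\begin{theorem}[$\epsilon$-Cost of One Step]\label{thm:one}
Consider Problem~\ref{prob:ocp} under Assumption~\ref{ass:mlmc}
and~\eqref{eq:reg}. For $0<\epsilon<1$ there is a one-step method with error at
most $\epsilon$ and cost
\[
\lesssim\cC(\epsilon)\quad\text{if }p_s<p,\qquad\qquad
\lesssim\epsilon^{-p'}\quad\text{if }p\le p_s<p'.
\]
The first case applies whenever $s>d/2$. Under Assumption~\ref{ass:arith}, the
arithmetic obeys the same bounds.
\end{theorem}

\begin{proof}
Choose $\sigma$ so close to $s$ that $p_\sigma<p$ in the first case and
$p<p_\sigma<p'$ in the second.

\head{(i)}
By~\eqref{eq:smooth}, $Hv=\sum_jHQ_jv$ for all $v\in W$. Apply~\eqref{eq:h-err} to
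the indices that occur in~\eqref{eq:sparse} and~\eqref{eq:smooth} to the others.
With $c_1=c_0\max\{\sqrt2,2^\alpha\}$, this gives
\[
\rms{(\widetilde H_\delta-H)v}
\le c_1\sum_{j\ge0}\min\{2^{\sigma j}\delta,2^{-\alpha j}\}\norm{Q_jv}
\le c_2R\delta+\varphi(\delta)\norm{v-z^*}.
\]
In the last inequality we split $v=z^*+(v-z^*)$, used~\eqref{eq:reg} and put
\[
c_2=\frac{c_1}{1-2^{\sigma-s}},\qquad
\varphi(\delta)=c_1\sum_{j\ge0}\min\{2^{\sigma j}\delta,2^{-\alpha j}\}.
\]
The function $\varphi$ is non-decreasing, and $\varphi(\delta)\to0$ as $\delta\to0$
by dominated convergence. We choose $\tilde\eta$ such that
\begin{equation}\label{eq:eta}
(\sqrt2\,c_0+c_2)\,\tilde\eta+\sqrt\kappa\,\varphi(\tilde\eta)\le\lambda/8 .
\end{equation}
Write~\eqref{eq:one} as $w_{i+1}=T_0w_i+\frac t\lambda r_i$ and suppose that
$|w_i-w^*|_{\rL^2}\le R\rho^i$, which is true for $i=0$. As $w_i$ is independent of
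$\widetilde H_{\delta_i}$,
\[
\rms{r_i}\le\sqrt2\,c_0\delta_i+c_2R\delta_i
+\varphi(\tilde\eta)\sqrt\kappa R\rho^i\le\tfrac\lambda8R\rho^i .
\]
By~\eqref{eq:pert}, the bound carries over to $i+1$. The error of the output is
therefore at most $\sqrt\kappa R\rho^n\le\epsilon$.

\head{(ii)}
By Lemma~\ref{lem:mlmc} and~\eqref{eq:exp}, the $j$-th term of~\eqref{eq:sparse}
costs
\[
\lesssim2^{(d+\gamma_*)j}\,\cC(2^{(\alpha+\sigma)j}\delta)
\le2^{(\alpha+\sigma)(p_\sigma-p)j}\,\cC(\delta).
\]
Since $p_\sigma\ne p$, the sum over $j$ is
$\lesssim D(\delta)\coloneqq\delta^{-(p_\sigma-p)_+}\cC(\delta)$. Applying
$\widetilde H_\delta$ takes one vector operation per stored column, on a level on
which that column required an evaluation. The other vector operations of iteration
$i$ take place on levels no finer than those used by the estimates with indices
$0,\dots,i$. So the cost and the arithmetic are
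$\lesssim\sum_{i<n}D(\delta_i)\lesssim D(\epsilon)$, which gives both bounds.
Finally, $s>d/2$ implies $d+\gamma_*<sp+\alpha p$ by~\eqref{eq:exp} and $p\ge2$,
that is, $p_s<p$.
\end{proof}

\begin{corollary}\label{cor:example}
If the example of Section~\ref{sec:example} satisfies Assumption~\ref{ass:mlmc}
with some rates $\alpha,\beta,\gamma$, then one step reaches accuracy $\epsilon$ at
cost $\cO(\cC(\epsilon))$.
\end{corollary}

\begin{proof}
We use two known facts. First, for log-normal Mat\'ern coefficients on a convex
polygon there is $s\in(1,3/2)$ such that the norm of
$S(\omega)\colon\rL^2(\cD)\to\rH^s(\cD)$ has finite moments of all
orders~\cite[Section~2]{tsgu}. Since $S=S^*$, it follows that
$w^*\in\rH^s(\cD)\cap\rH^1_0(\cD)$. Second, $f\mapsto|f|$ maps $\rH^s(\RR^d)$ into
itself for $0<s<3/2$~\cite{bourdaud}, and by extension the same holds on $\cD$.
Hence
\[
z^*=w^*-(w^*-z^{\mathrm{up}})_++(z^{\mathrm{low}}-w^*)_+
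\in\rH^s(\cD)\cap\rH^1_0(\cD).
\]
The standard finite element approximation estimate gives~\eqref{eq:reg} after $R$
is enlarged. As $s>1=d/2$, Theorem~\ref{thm:one} applies.
\end{proof}

\section{Lower Bounds}

Fix rates $\alpha,\beta,\gamma$ and a dimension $d$ as in
Assumption~\ref{ass:mlmc}. Let $\cD=(0,3)\times(0,1)^{d-1}$, divided into unit
cubes $\cD_1,\cD_2,\cD_3$, and let $W=\rL^2(\cD)$. Functions on a cube are extended
by zero. We denote by $\mathfrak P$ the class of all data
$(Z,\bd,(V_\ell),S,(S_\ell))$ for which $Z$ is a box, $\lambda=1$, and
Assumption~\ref{ass:mlmc} and~\eqref{eq:bounds} hold with $c_0=3$ and $\kappa=R=2$.
The operators need not come from a differential equation, and the $V_\ell$ need not
be finite element spaces. The bounds on the error, the cost and the number of steps
in Theorems~\ref{thm:two} and~\ref{thm:super} hold uniformly on $\mathfrak P$, and
those of Theorem~\ref{thm:one} hold uniformly on the part of $\mathfrak P$ that
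satisfies~\eqref{eq:reg}.

\subsection{One Step}

In the following construction, the constraint turns a coarse unknown into a fine
oscillation of the optimal control. A one-step method cannot anticipate this
oscillation, so it has to probe the Hessian in a fixed fraction of all fine
directions.

\begin{theorem}[Lower Bound for One Step]\label{thm:lower-one}
For every $s\ge0$ there is $c>0$ such that the following holds for all sufficiently
small $\epsilon$. If a randomized one-step method has error at most $\epsilon$ on
all problems in $\mathfrak P$ that satisfy~\eqref{eq:reg}, then its expected cost on
one of them is at least $\epsilon^{-p_s}|\log\epsilon|^{-c}$.
\end{theorem}

\begin{proof}
We build a family of problems, describe its minimizers, and then bound what one
batch can reveal about them.

\head{(i) The family}
Let $L$ be large, $r=\lfloor dL/4\rfloor$ and $n=\binom{4r}{2r}$. Let $\ell_0<L$ be
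minimal with $2^{d\ell_0}\ge4r$. Divide $\cD_1$ into $2^{4r}$ cells of equal measure,
labeled by $x\in\{\pm1\}^{4r}$, and let $F$ be the space of cell-wise constant
functions on $\cD_1$. The Walsh functions $\psi_I(x)=\prod_{k\in I}x_k$ form an
orthonormal basis of $F$. Let $U_1=\spn\{\psi_I\colon|I|=2r\}$. Divide $\cD_2$ into
$n$ cells of equal measure and let $U_2$ be the space of cell-wise constant
functions on $\cD_2$. Then $\dim U_1=\dim U_2=n$. Let $\bd$ be the indicator function
of $\cD_3$, and let
\[
Z=\{z\colon0\le z\le1\text{ on }\cD_1,\ |z|\le n\text{ on }\cD_2\cup\cD_3\}.
\]
Put
\[
a=2^{-\alpha\ell_0-sL},\qquad\zeta=2^{-\alpha L},\qquad
\theta=2^{-(\gamma_*-\gamma)L}.
\]
The unknown parameters are $y\in\{\pm1\}^{4r}$ and a linear isometry
$O\colon U_1\to U_2$. Define $g\in F$ by $g(x)=\frac a{4r}\sum_kx_ky_k$, and let $\Pi$
be the orthogonal projection onto $\{v+Ov\colon v\in U_1\}$. The input datum is a
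Bernoulli variable $\omega\in\{0,1\}$ with mean $\theta$. We set
\[
S^{\mathrm c}z=\sprod{g,z}\,\bd,\qquad
S(\omega)=S^{\mathrm c}+\omega\sqrt{\zeta/\theta}\;\Pi,
\]
and
\[
(V_\ell,S_\ell)=\begin{cases}
(\spn\{\bd\},\ 0)&0\le\ell<\ell_0,\\
(\spn\{\bd,x_1,\dots,x_{4r}\},\ S^{\mathrm c})&\ell_0\le\ell<L,\\
(\spn\{\bd\}\oplus F\oplus U_2,\ S)&\ell\ge L.
\end{cases}
\]
The data known to the method do not depend on $(y,O)$.

We check that these problems belong to $\mathfrak P$. Clearly
$\dim V_\ell\le3\cdot2^{d\ell}$. Since $\Pi\bd=0$,
\[
q(\omega,z)=(1-\sprod{g,z})\,g-\omega\,\zeta\theta^{-1}\Pi z .
\]
With $|g|\le a\le2^{-\alpha\ell_0}$ pointwise, this gives~\eqref{eq:bias}. Only
$\Delta_L$ can be random. Its standard deviation is zero if $\beta\ge2\alpha$, and at
most $\zeta\theta^{-1/2}\norm z=2^{-\beta L/2}\norm z$ otherwise. This
gives~\eqref{eq:var}. As $\Pi g=0$, we have $\norm H\le\max\{a^2,\zeta\}\le1$. Testing
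the variational inequality for $z^*$ with $0\in Z$ shows
$\norm{z^*}\le\norm g\le a$, and so $\norm{w^*}\le2a$. Finally, $Q_j=0$ for $j>L$ and
$a\le2^{-sL}$, so~\eqref{eq:reg} holds.

\head{(ii) The minimizer}
By~\eqref{eq:opt}, the problem with the operator $S^{\mathrm c}$ has the minimizer
$z^{\mathrm c}=g_+/(1+\norm{g_+}^2)$. For that problem, $w^*$ is the fixed point
belonging to $\xi=-\zeta\Pi z^*$. Hence~\eqref{eq:stab} gives
$\norm{z^*-z^{\mathrm c}}\le\zeta a$. On $\cD_2$ we have
$w^*=-\zeta P_{U_2}\Pi z^*$. This function has norm at most one, so its values are
bounded by $\sqrt n$ and $z^*=w^*$ on $\cD_2$. With $v\coloneqq P_{U_1}z^{\mathrm c}$
we have $\Pi z^{\mathrm c}=\frac12(v+Ov)$, and therefore
\begin{equation}\label{eq:visible}
\norm{P_{U_2}z^*+\tfrac\zeta2Ov}\le\zeta^2a .
\end{equation}

Next we compute $v$. For $|I|=2r$, the sum of $\psi_I(x)$ over all $x$ with $k$
negative entries is the coefficient of $X^k$ in
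$(1-X)^{2r}(1+X)^{2r}=(1-X^2)^{2r}$. The Walsh coefficient of $(\sum_kx_k)_+$ at $I$
is thus
\[
2^{-4r}\sum_{i=0}^{r-1}4(r-i)(-1)^i\binom{2r}i
=(-1)^{r-1}4^{1-2r}\binom{2r-2}{r-1}.
\]
The identity follows by comparing the coefficients of $X^{r-1}$ in
$(1-X)^{2r}(1-X)^{-2}=(1-X)^{2r-2}$. Replacing $x_k$ by $x_ky_k$ shows that
\[
v=b\sum_{|I|=2r}\psi_I(y)\,\psi_I,\qquad
|b|\ge\frac a{8r}\,4^{1-2r}\binom{2r-2}{r-1},
\]
where $b$ does not depend on $y$. From $\binom{2k}k\ge4^k/(2k+1)$ we get
\begin{equation}\label{eq:sizes}
\norm v=|b|\sqrt n\gtrsim aL^{-5/2},\qquad n\gtrsim2^{dL}/L,\qquad
a\gtrsim L^{-\alpha/d}2^{-sL}.
\end{equation}
For uniformly distributed $y$, the variables $\psi_I(y)$ are orthonormal. So every
fixed subspace $Y\subseteq U_1$ satisfies
\begin{equation}\label{eq:iso}
\EE\norm{P_Yv}^2=\norm v^2\dim Y/n .
\end{equation}

\head{(iii) The information in one batch}
Draw $y$ uniformly and $O$ from the Haar measure, independently of each other, of
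the samples and of the random numbers of the method. The evaluations
$(\ell_i,m_i,z_i)$ depend only on these random numbers. In particular, the expected
cost $C$ is the same for all $(y,O)$. Suppose that $C\le n2^{\gamma_*L}/4$.

Let $\mathcal I$ be the set of all $i$ with $\ell_i\ge L$ and $\omega_{m_i}=1$. Then
$\EE|\mathcal I|\le\theta2^{-\gamma L}C\le n/4$. The results depend on $O$ only
through $\Pi z_i$ for $i\in\mathcal I$, hence only through the vectors
\begin{equation}\label{eq:seen}
OP_{U_1}z_i,\qquad O^*P_{U_2}z_i\qquad(i\in\mathcal I).
\end{equation}
Let $\mathcal F$ be the $\sigma$-algebra generated by the random numbers, the
samples, $y$ and these vectors. The output $\hat z$ is $\mathcal F$-measurable. So
are the space
\[
Y=\spn\{P_{U_1}z_i,\ O^*P_{U_2}z_i\colon i\in\mathcal I\}
\]
and the restriction of $O$ to $Y$. Further, $Y$ is independent of $y$, and
$\EE\dim Y\le n/2$.

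If the image or the preimage of one fixed vector under a Haar distributed isometry
is revealed, then by invariance the isometry between the two orthogonal complements
is conditionally Haar distributed. Applying this to the vectors~\eqref{eq:seen} in
turn shows that, given $\mathcal F$, the isometry
$O\colon U_1\ominus Y\to U_2\ominus OY$ is Haar distributed. Hence $O(v-P_Yv)$ has
conditional mean zero, while $OP_Yv$ is $\mathcal F$-measurable. With~\eqref{eq:iso},
every $\mathcal F$-measurable $\hat v$ satisfies
\[
\EE\norm{\hat v-Ov}^2\ge\EE\norm{v-P_Yv}^2\ge\tfrac12\norm v^2 .
\]
We take $\hat v=-2\zeta^{-1}P_{U_2}\hat z$ and use~\eqref{eq:visible}
and~\eqref{eq:sizes}. For large $L$ and some $c'>0$,
\[
\big(\EE\norm{\hat z-z^*}^2\big)^{1/2}
\ge\frac{\zeta\norm v}{2\sqrt2}-\zeta^2a
\ge c'L^{-5/2-\alpha/d}\,2^{-(\alpha+s)L}\eqqcolon\epsilon_L .
\]
The expectation includes $(y,O)$, so some member of the family has error at least
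$\epsilon_L$.

For small $\epsilon$, let $L$ be the largest integer with $\epsilon_L>\epsilon$. A
method with error at most $\epsilon$ must then have
$C>n2^{\gamma_*L}/4\gtrsim2^{(d+\gamma_*)L}/L$. Since $\epsilon_{L+1}\le\epsilon$ and
$L\lesssim|\log\epsilon|$, the claim follows.
\end{proof}

Together with Theorem~\ref{thm:one}, this identifies $p_s$ as the exact cost
exponent of one-step methods whenever $p_s\ge p$.

\begin{corollary}\label{cor:exact}
If $\min\{\beta,2\alpha\}<\gamma+d$, then the smallest number of steps with which
accuracy $\epsilon$ can be reached on all of $\mathfrak P$ at expected cost
$\cO(\cC(\epsilon))$, as $\epsilon\to0$, is exactly two.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:two} and by Theorem~\ref{thm:lower-one} with $s=0$, it suffices
to show that $p_0>p$. If $\beta\le\gamma$, then $\beta\le2\alpha$ and
$p_0=p+d/\alpha$. If $\beta>\gamma$, then $p=2$ and
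$p_0=2+(\gamma+d-\min\{\beta,2\alpha\})/\alpha>2$.
\end{proof}

The condition holds whenever $d=3$ and $\alpha\le2$. If $\beta=2\alpha\le\gamma=d$,
then $p_0=2p$, so giving up the second step doubles the cost exponent.

\subsection{Single-Control Steps}

The last result adapts the construction of~\cite{nemirovsky} to the hierarchy.

\begin{theorem}[Lower Bound for Single-Control Steps]\label{thm:lower-super}
There is $c=c(\alpha,d)>0$ such that every non-randomized method with at most $K$
single-control steps, whatever its cost, has error at least
$\big(c\,(K+1)^{-\alpha/d}\big)^{K+1}$ on some problem in $\mathfrak P$. For such
methods, the constant $d/\alpha$ in Theorem~\ref{thm:super} is therefore optimal.
\end{theorem}

\begin{proof}
Let $n=2K+2$, let $L$ be minimal with $2^{dL}\ge n$, and put
$\zeta=2^{-\alpha L}/4$. Let $U$ be the space of cell-wise constant functions on $n$
equal cells of $\cD_1$, and fix orthonormal $u_1,\dots,u_{K+2}\in U$. Set
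$\bd=\sqrt\zeta\,u_1$ and $Z=\{z\colon|z|\le n\}$. For orthonormal
$v_1,\dots,v_{K+1}\in U$, consider the deterministic operator
\[
Sz=\sqrt\zeta\,\sum_{k=1}^{K+1}\sprod{v_k,z}\,(u_k+u_{k+1}).
\]
Let $(V_\ell,S_\ell)=(\{0\},0)$ for $\ell<L$ and $(V_\ell,S_\ell)=(U,S)$ for
$\ell\ge L$. Then $\bar q(0)=\zeta v_1$ and $\norm H\le4\zeta=2^{-\alpha L}$. The
function $\zeta(I+H)^{-1}v_1\in U$ has norm at most one, so it lies in $Z$ and equals
both $z^*$ and $w^*$. The problem thus belongs to $\mathfrak P$.

We choose the $v_k$ while the method runs. Let $z_k$ be the control of step $k$ and
let $z_{K+1}$ be the output. Once $z_k$ is known, take a unit vector $v_k\in U$
orthogonal to $z_1,\dots,z_k$ and $v_1,\dots,v_{k-1}$. This is possible because
$2k-1<n$. Whatever the later choices are, $Sz_k$ lies in $\spn\{u_1,\dots,u_k\}$, and
both $Sz_k$ and $S^*(\bd-Sz_k)$ are determined by $v_1,\dots,v_k$. So the results of
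step $k$, and with them $z_{k+1}$, are fixed before $v_{k+1}$ is chosen.

On $\spn\{v_1,\dots,v_{K+1}\}$, the operator $I+H$ is a tridiagonal matrix with
off-diagonal entries $\zeta$ and eigenvalues in $[1,2]$. By Cramer's rule and
$z_{K+1}\perp v_{K+1}$,
\[
\norm{z_{K+1}-z^*}\ge|\sprod{z^*,v_{K+1}}|\ge(\zeta/2)^{K+1}.
\]
The bound follows from $2^L\le2n^{1/d}$. Taking logarithms shows that accuracy
$\epsilon$ requires
$K\ge(d/\alpha-o(1))\log\epsilon^{-1}/\log\log\epsilon^{-1}$.
\end{proof}

\section{Outlook and Conclusion}

For linear-quadratic problems under Assumption~\ref{ass:mlmc}, the cost of MLSGD can
be attained without its logarithmic number of steps. Two steps suffice, and one
suffices if the optimal control is regular enough. With one control per step, the
convergence can be made superlinear. The lower bounds show that these counts cannot
be reduced on the class $\mathfrak P$, within the ranges stated in
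Theorems~\ref{thm:lower-one} and~\ref{thm:lower-super}.

The results are asymptotic and we have not tested them numerically. For a very small
cost factor, such as $\lambda=10^{-8}$ in the experiments of~\cite{bs}, the constants
in the Hessian tolerances are pessimistic, and a practical implementation would have
to choose them adaptively. The proofs use that the gradient is affine. It remains
open how many steps are needed for the risk-averse objectives of~\cite{bgsv} or for
nonlinear PDEs, whether a second step is ever necessary for a diffusion equation on
standard finite element spaces, and whether Theorem~\ref{thm:lower-super} extends to
randomized methods.

\begin{thebibliography}{99}

\bibitem{bs} N.~Baumgarten and D.~Schneiderhan, Multilevel stochastic gradient
descent for optimal control under uncertainty, arXiv:2506.02647, 2025.

\bibitem{bgsv} N.~Baumgarten, P.~A. Guth, D.~Schneiderhan and T.~Vanzan, Multilevel
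stochastic gradient descent for risk-averse PDE-constrained optimization,
arXiv:2606.09291, 2026.

\bibitem{bollapragada} R.~Bollapragada, R.~H. Byrd and J.~Nocedal, Exact and inexact
subsampled Newton methods for optimization, \emph{IMA J. Numer. Anal.} 39 (2019).

\bibitem{bourdaud} G.~Bourdaud and Y.~Meyer, Fonctions qui op\`erent sur les espaces
de Sobolev, \emph{J. Funct. Anal.} 97 (1991).

\bibitem{cliffe} K.~A. Cliffe, M.~B. Giles, R.~Scheichl and A.~L. Teckentrup,
Multilevel Monte Carlo methods and applications to elliptic PDEs with random
coefficients, \emph{Comput. Vis. Sci.} 14 (2011).

\bibitem{dghs} P.~Dvurechensky, C.~Geiersbach, M.~Hinterm\"uller and F.~Sauer,
A globally convergent stochastic semismooth Newton method for strongly convex
problems in Hilbert spaces, arXiv:2611.08061, 2026.

\bibitem{fhp} K.~Frank, S.~Heinrich and S.~Pereverzev, Information complexity of
multivariate Fredholm integral equations in Sobolev classes, \emph{J. Complexity} 12
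(1996).

\bibitem{giles} M.~B. Giles, Multilevel Monte Carlo path simulation,
\emph{Oper. Res.} 56 (2008).

\bibitem{hackbusch} W.~Hackbusch, Fast solution of elliptic control problems,
\emph{J. Optim. Theory Appl.} 31 (1980).

\bibitem{hajiali} A.-L. Haji-Ali, F.~Nobile and R.~Tempone, Multi-index Monte Carlo:
when sparsity meets sampling, \emph{Numer. Math.} 132 (2016).

\bibitem{heinrich} S.~Heinrich, Monte Carlo complexity of global solution of integral
equations, \emph{J. Complexity} 14 (1998).

\bibitem{hinze} M.~Hinze, A variational discretization concept in control constrained
optimization: the linear-quadratic case, \emph{Comput. Optim. Appl.} 30 (2005).

\bibitem{hu} Y.~Hu, J.~Wang, X.~Chen and N.~He, Multi-level Monte-Carlo gradient
methods for stochastic optimization with biased oracles, arXiv:2408.11084, 2024.

\bibitem{lecam} L.~Le~Cam, On the asymptotic theory of estimation and testing
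hypotheses, \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1956.

\bibitem{martin} M.~Martin, F.~Nobile and P.~Tsilifis, A multilevel stochastic
gradient method for PDE-constrained optimal control problems with uncertain
parameters, arXiv:1912.11900, 2019.

\bibitem{nemirovsky} A.~S. Nemirovsky, Information-based complexity of linear operator
equations, \emph{J. Complexity} 8 (1992).

\bibitem{nobile} F.~Nobile and T.~Vanzan, Multilevel quadrature formulae for the
optimal control of random PDEs, arXiv:2407.06678, 2024.

\bibitem{paing} A.~Paing and A.~Jacot, Convex optimization is free when accuracy is
expensive, arXiv:2609.35418, 2026.

\bibitem{rsf} S.~Rangan, P.~Schniter and A.~K. Fletcher, Vector approximate message
passing, \emph{IEEE Trans. Inform. Theory} 65 (2019).

\bibitem{robinson} S.~M. Robinson, Normal maps induced by linear transformations,
\emph{Math. Oper. Res.} 17 (1992).

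\bibitem{tsgu} A.~L. Teckentrup, R.~Scheichl, M.~B. Giles and E.~Ullmann, Further
analysis of multilevel Monte Carlo methods for elliptic PDEs with random
coefficients, \emph{Numer. Math.} 125 (2013).

\bibitem{vanbarel} A.~Van~Barel and S.~Vandewalle, Robust optimization of PDEs with
random coefficients using a multilevel Monte Carlo method,
\emph{SIAM/ASA J. Uncertain. Quantif.} 7 (2019).

\bibitem{winther} R.~Winther, Some superlinear convergence results for the conjugate
gradient method, \emph{SIAM J. Numer. Anal.} 17 (1980).

\bibitem{xu} J.~Xu, Two-grid discretization techniques for linear and nonlinear PDEs,
\emph{SIAM J. Numer. Anal.} 33 (1996).

\end{thebibliography}

\end{document}
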